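# Typical Counterfactuals in Causal Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal Bayesian network (CBN) does not determine the probability of a counterfactual. The causal models that induce it form a polytope, over which that probability can vary widely. Galhotra and Halpern obtain a single value by assuming that a variable responds independently to different settings of its parents. We drop this assumption and ask what most of the models say. For every conditional probability table, we show that a uniformly random model can be coupled with one explicit model, the *slice model*, so that on average only a bounded number of potential outcomes differ. The bound depends neither on the number of rows nor on their entries. So when the affected variables have many possible parent settings, none of them likely, almost all models give a counterfactual almost the same probability. This probability can be computed from observational data, and in general it is not the one given by independence. For the probabilities of necessity and sufficiency of a direct cause, it is the midpoint of the sharp bounds. The result extends to hidden confounding within strata.

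## 1 Introduction

Questions about harm, responsibility and explanation compare what happened with what would have happened. A court asks whether a patient who took a drug and fell ill would have stayed healthy without it. A causal Bayesian network (CBN) predicts the result of every experiment on the drug, but it does not answer the court's question. It gives the distribution of the outcome for each setting of the outcome's parents, and leaves open how the outcomes for different settings are related.

One response is to report the range of answers over all causal models that induce the CBN (Balke and Pearl 1994; Tian and Pearl 2000). This range is rarely a single point, as the causal hierarchy theorems make precise (Bareinboim et al. 2022; Ibeling and Icard 2021). Another response is to choose one answer. Galhotra and Halpern (2024) take the outcomes for different parent settings to be independent. Others choose a particular form of noise (Oberst and Sontag 2019), treat the randomness as irreducible (Watson and Beckers 2026), or leave the choice to the analyst (De Lara 2025).

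Is any single answer representative of the models that the data leave open? Those models form a polytope, so we can ask where its volume lies. We show that the volume concentrates around one model, which has a simple description. Cut each row of a conditional probability table into horizontal slices, and arrange the slices from widest to narrowest along the unit interval. Draw one uniform number, shared by all rows. In each row, choose a value uniformly from the slice that this number selects. We call this the *slice model*.

Our main theorem says that a uniformly random model can be coupled with the slice model so that they disagree on a bounded number of rows on average. For a binary variable the bound is 68, whatever the size and the entries of the table. There are three main consequences.

- Almost all models nearly agree on every formula that does not put much weight on any one row. Their common value is a function of the CBN.
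- This value generally differs from the one given by independence. In our running example, the probability of necessity ranges over $[1/3,1]$, and independence gives $0.9$. All but a $10^{-1000}$ fraction of the models give a value within $0.01$ of $2/3$.
- A flat prior on response functions makes a Bayesian nearly certain about such counterfactuals once the CBN is learned, although they remain unidentified.

The closest mathematical work concerns random contingency tables. Barvinok (2010) showed that a random two-way table with smooth margins resembles a "typical table", defined by a convex program, which can differ from the independence table. Dittmer, Lyu and Pak (2020) found a phase transition for certain block margins, and Lyu and Mukherjee (2024) treated all tame margins. The idea of comparing a random point of a polytope with independent exponential variables is taken from Barvinok and Hartigan (2010). Our tables have arbitrarily many dimensions and arbitrary margins, so a single cell may carry most of the mass. We obtain a closed form, with an error independent of the dimension.

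In causal inference, Li and Pearl (2021, 2022) use the midpoint of bounds as an estimate, and observe that it tracks the true value in randomly generated populations. Dirichlet priors on response functions were used by Chickering and Pearl (1996). It is known that such priors can strongly influence the posterior (Richardson, Evans and Robins 2011), and that credible intervals can miss part of the identified set (Gustafson 2012). To our knowledge, neither the concentration at a point nor the location of that point has been established before.

Section 2 fixes the definitions. Section 3 introduces the slice model, states the main theorem, and derives its consequences for formulas. Section 4 proves the main theorem. Section 5 computes typical probabilities of necessity and sufficiency, and then allows hidden confounding.

## 2 CBNs and Their Causal Models

A CBN $M$ is a directed acyclic graph on finitely many finite-valued variables, with a *conditional probability table* (cpt) for each variable. Number the settings of the parents of a variable $V$ by $x=1,\dots,N$. The cpt of $V$ is then a list $p=(p_1,\dots,p_N)$, where the *row* $p_x$ is the distribution of $V$ given setting $x$. A root has one row.

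A *response function* for $V$ assigns a value $f(x)$ of $V$ to each row $x$ (Balke and Pearl 1994). Let $\Pi(p)$ be the polytope of distributions on response functions under which $f(x)$ has distribution $p_x$ for every $x$.

A *model of $M$* is a family $z=(z_V)$ containing one point of this polytope for each variable. The response functions of different variables are drawn independently from the $z_V$. Every functional causal model that has independent noise terms and induces $M$ reduces to such a family. So we keep Galhotra and Halpern's assumption of independence between variables. Their further assumption, independence between rows, selects the *independent model*, in which each $z_V$ is the product of its rows.

A *formula* is a Boolean combination of expressions $[I]\chi$. Here $I$ is a possibly empty intervention, and $\chi$ is a Boolean combination of *primitive events* $V=v$. Given the response functions, we evaluate $[I]\chi$ by fixing the variables set by $I$ and computing the others in topological order. This gives each formula $\varphi$ a probability $\Pr_z(\varphi)$. If $\varphi$ involves only one intervention, all models give the usual interventional probability, which we write $\Pr_M(\varphi)$.

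Let $d(f,f')$ be the number of rows on which $f$ and $f'$ differ. For distributions $z,z'$ on response functions, put
$$W(z,z')=\min \mathbb E\,d(F,F'),$$
where the minimum is over couplings with $F\sim z$ and $F'\sim z'$. This is the Wasserstein distance, which by Kantorovich duality is a norm of $z-z'$. We do not divide by the number of rows, so $W$ can be as large as $N$. We write TV for total variation distance, and $\mathrm{Unif}(D)$ for the uniform distribution on $D$. A *box* is a product set $\prod_x B_x$ of response functions.

## 3 Giving typical values to formulas in CBNs

### 3.1 The problem

**Example 3.1.** Let $X,C_1,\dots,C_{30}$ be fair binary roots, all parents of a binary variable $Y$. For every setting $c$ of the covariates $C_i$, let
$$P(Y=1\mid X=0,c)=0.1,\qquad P(Y=1\mid X=1,c)=0.15.$$
The *probability of necessity* is the probability of $[X\leftarrow0](Y=0)$ given $X=1\wedge Y=1$. It takes every value in $[1/3,1]$ as the model varies. The independent model gives $0.9$.

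We want to know how the models are distributed over such a range. Call $Z$ a *random point* of $\Pi(p)$ if it has density proportional to $\prod_f z(f)^{\alpha-1}$ with respect to volume on $\Pi(p)$. The product is over the $f$ with $p_x(f(x))>0$ for all $x$, and $\alpha\ge1$ is arbitrary. The main case is $\alpha=1$, the uniform distribution. A *random model* of $M$ consists of an independent random point for each variable.

### 3.2 Slicing a cpt

Let $q$ be a distribution on a finite set. For $t\in[0,1)$, there is a unique height $h\in[0,\max q)$ with $\sum_y\min(q(y),h)=t$. The *slice of $q$ at $t$* is
$$S_q(t)=\{y:q(y)>h\}.$$
Slices shrink as $t$ grows. Since $dt=|S_q(t)|\,dh$, we have $\int_0^1\mathrm{Unif}(S_q(t))\,dt=q$. This is the decomposition that underlies slice sampling (Neal 2003).

**Definition 3.2.** The *slice coupling* of a cpt $p$ is
$$\sigma_p=\int_0^1 \mathrm{Unif}\Big(\prod_x S_{p_x}(t)\Big)\,dt\ \in\ \Pi(p).$$
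The *slice model* $\sigma$ of a CBN uses the slice coupling of each cpt.

Thus the rows of a cpt are independent conditional on one hidden number $T$, uniform on $[0,1)$.

**Example 3.3.** In Example 3.1, a row with $X=0$ is a fair coin if $T<0.2$, and is 0 otherwise. A row with $X=1$ is a fair coin if $T<0.3$, and is 0 otherwise. The probability that $f(0,c)=0$ and $f(1,c)=1$ is $0.2/4+0.1/2=0.1$. So the probability of necessity is $0.1/0.15=2/3$.

We need two properties of the construction. Put $\Lambda_2=1$, and $\Lambda_k=2+\ln k$ for $k\ge3$.

**Lemma 3.4.**

(a) *A mixture of uniform distributions on nested boxes is the slice coupling of its own marginals.*

(b) *If $p$ and $q$ are cpts for a variable with at most $k$ values, then $W(\sigma_p,\sigma_q)\le\Lambda_k\sum_x\mathrm{TV}(p_x,q_x)$.*

**Proof.** (a) Lay the boxes along $[0,1)$ in decreasing order, giving each an interval as long as its weight. A given row then sees sets $D_1\supsetneq D_2\supsetneq\cdots$ on consecutive intervals of positive lengths $w_1,w_2,\dots$. Its marginal is $\sum_jw_j\mathrm{Unif}(D_j)$. The set $D_j$ is the slice of this marginal over a range of heights of length $w_j/|D_j|$, and hence over a range of $t$ of length $w_j$. So the arrangement is that of Definition 3.2.

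(b) Use the same $T$ for both cpts, and couple each row maximally given $T$. It suffices to show, for single rows $p$ and $q$, that
$$\int_0^1\mathrm{TV}\big(\mathrm{Unif}(S_p(t)),\mathrm{Unif}(S_q(t))\big)\,dt\le\Lambda_k\mathrm{TV}(p,q).\tag{1}$$
Cut the segment from $p$ to $q$ into finitely many pieces, on each of which the entries have a common weak ordering. The left side of (1) satisfies the triangle inequality, and the right side is additive along the segment. So we may assume that $p$ and $q$ are both nonincreasing on $\{1,\dots,k\}$.

The slices are then initial segments, and $y\in S_p(t)$ exactly when
$$t<\tau_p(y):=y\,p(y)+\sum_{y'>y}p(y').$$
For $j\le j'$, the uniform distributions on the first $j$ and the first $j'$ values are at distance $1-j/j'\le\sum_{j<y\le j'}1/y$. Hence the left side of (1) is at most
$$\sum_{y=2}^k\frac{|\tau_p(y)-\tau_q(y)|}{y}\le\sum_{y=2}^k|p(y)-q(y)|+\mathrm{TV}(p,q)\sum_{y=2}^{k-1}\frac1y\le\Lambda_k\mathrm{TV}(p,q).\qquad∎$$

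### 3.3 The typical probability of a formula

Put $\kappa_k=34(1+\Lambda_k)$, so that $\kappa_2=68$. The following is our main theorem. It is proved in Section 4.

**Theorem 3.5.** *Let $p$ be any cpt, with any number of rows, for a variable with at most $k$ values. If $Z$ is a random point of $\Pi(p)$, then*
$$\mathbb E\,W(Z,\sigma_p)\le\kappa_k,\qquad \mathbb P\big(W(Z,\sigma_p)>u\big)\le2e^{-u/(9\kappa_k)}\quad\text{for all }u\ge0.$$

To apply this to a formula, we measure how much the formula relies on any one row. Let $I_1,\dots,I_J$ be the distinct interventions in $\varphi$, including the empty one if it occurs. Call $V$ *exposed* if it is a proper descendant of a variable set by some $I_j$, and it is equal to, or an ancestor of, a variable in a primitive event of $\varphi$. Put
$$\delta_V(\varphi)=\max_x\sum_{j:\ I_j\text{ does not set }V}{\Pr}_M\big([I_j](Pa(V)=x)\big),\qquad \delta(\varphi)=\sum_{V\text{ exposed}}\delta_V(\varphi).$$
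These numbers depend only on $M$ and $\varphi$. For the formula $X=1\wedge Y=1\wedge[X\leftarrow0](Y=0)$ in Example 3.1, only $Y$ is exposed, and $\delta=2^{-30}$.

**Theorem 3.6.** *Let $M$ be a CBN with $n$ variables, each with at most $k$ values, and let $Z$ be a random model of $M$.*

(a) *For every formula $\varphi$, we have $\mathbb E\,|\Pr_Z(\varphi)-\Pr_\sigma(\varphi)|\le\kappa_k\,\delta(\varphi)$.*

(b) *With probability at least $1-2ne^{-u/(9\kappa_k)}$, the bound $|\Pr_Z(\varphi)-\Pr_\sigma(\varphi)|\le u\,\delta(\varphi)$ holds for all formulas simultaneously.*

**Proof.** By Theorem 3.5 and a union bound, it suffices to show that every model $z$ satisfies
$$|{\Pr}_z(\varphi)-{\Pr}_\sigma(\varphi)|\le\sum_{V\text{ exposed}}\delta_V(\varphi)\,W(z_V,\sigma_V).$$
Replace $z_V$ by $\sigma_V$ one variable at a time. Every intermediate family is a model of $M$. At the step for $V$, take an optimal coupling $(F,G)$ of $z_V$ and $\sigma_V$, independent of the other response functions.

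Let $x_j$ be the setting of the parents of $V$ under $I_j$. It is determined by the other response functions, and its distribution is the one given by $M$. The truth of $\varphi$ depends on the response function of $V$ only through its values at the rows $x_j$ for which $I_j$ does not set $V$. So the step changes the probability of $\varphi$ by at most
$$\sum_x\mathbb P(F(x)\ne G(x))\sum_{j:\ I_j\text{ does not set }V}\mathbb P(x_j=x)\le\delta_V(\varphi)W(z_V,\sigma_V).$$

If $V$ is not exposed, the step changes nothing. Either $\varphi$ does not depend on the response function of $V$, or all the $x_j$ are equal. In the second case only one row is consulted, and $F$ and $G$ have the same distribution on each row. ∎

### 3.4 Discussion

First, $\Pr_\sigma(\varphi)$ is an explicit function of the cpts. The joint distribution of $J$ rows is the integral of a step function with at most $J(k-1)+1$ steps. So, like the value under independence, it can be computed from the observational distribution when all variables are observed and all parent settings have positive probability.

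Second, we can say exactly when the slice model agrees with independence. *Two rows of a cpt are independent in the slice model if and only if one of them is uniform on its support.* Such a row ignores $T$, which gives one direction. If neither row is of this kind, fix a most likely value of each. Their conditional probabilities, $1/|S_{p_x}(T)|$ and $1/|S_{p_{x'}}(T)|$, are nonconstant nondecreasing functions of $T$. They therefore have positive covariance.

Independence corresponds to a different way of counting. Fix a set of equally likely, labeled contexts, and choose uniformly among the assignments of response functions to contexts that reproduce the cpt. The rows are then shuffled independently. Volume, in contrast, counts each distribution on response functions once. This is the distinction between random worlds and random structures (Bacchus et al. 1992).

Third, the theorems describe Bayesian inference. Give each $z_V$ an independent symmetric Dirichlet prior with parameter $\alpha\ge1$. Observe any number of independent units, each under one intervention or none. The likelihood depends only on the cpts. So, conditional on the cpts, the posterior is exactly the distribution of a random model. Once the cpts are known, a central credible interval of fixed level for $\Pr_z(\varphi)$ lies within $O(\kappa_k\delta(\varphi))$ of the slice value, however wide the bounds are. A flat prior is thus a strong assumption about counterfactuals, and the slice model says what that assumption is. A real mechanism may, of course, be atypical.

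Finally, the order $\delta(\varphi)$ cannot be improved, as we show after Theorem 5.1. In particular, concentration can fail when an exposed variable has few parent settings. We have not optimized the constants. We do not know whether the term $\ln k$ is needed, or whether the theorems hold for $\alpha<1$.

## 4 Converting a Random Model to the Slice Model

The proof first shows that $Z(f)$ behaves like $1/L(f)$ times weakly correlated noise, where $L$ is additive over rows. Writing $1/L$ as an integral of exponentials turns it into a mixture of product distributions. We then remove the noise, and round the product distributions to uniform distributions on nested boxes. Each step changes a bounded number of rows on average.

We work in a slightly more general setting, which Section 5 needs. Each row $x$ has a finite set $R_x$, a vector-valued map $\psi_x$ on $R_x$, and a target $\mu_x$. We assume that $\mu_x$ is a convex combination of the vectors $\psi_x(y)$, $y\in R_x$, with all coefficients positive. Put $\Omega=\prod_xR_x$ and
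$$a_f=\big(1,\psi_1(f(1)),\dots,\psi_N(f(N))\big),\qquad b=(1,\mu_1,\dots,\mu_N).$$
Let $Z$ have density proportional to $\prod_fz(f)^{\alpha-1}$ on the polytope
$$\Pi=\Big\{z\in[0,\infty)^\Omega:\sum_fz(f)a_f=b\Big\}.$$
By assumption, $\Pi$ contains a strictly positive product distribution. For a cpt, $R_x$ is the support of $p_x$, the vector $\psi_x(y)$ is the indicator of $y$, and $\mu_x=p_x$.

For $B\subseteq\Omega$, let $r(B)$ be the rank of $\{a_f:f\in B\}$. If $B$ is a box, these vectors are spanned by one of them together with the differences obtained by changing a single row. Hence
$$r(B)\le1+\sum_x(|B_x|-1).\tag{2}$$

We use two classical facts.

- Marginals of log-concave functions are log-concave (Prékopa 1973).
- Let $\xi$ be a log-concave random vector, and let $A$ be a symmetric convex set with $\mathbb P(\xi\in A)=a>1/2$. Then $\mathbb P(\xi\notin tA)\le a\big((1-a)/a\big)^{(t+1)/2}$ for $t\ge1$ (Borell 1974).

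**Lemma 4.1.** *There is a deterministic function $L(f)=\lambda_0+\sum_x\lambda_x(f(x))$, where $\lambda_0\ge0$ and each $\lambda_x$ is an affine function of $\psi_x$ with minimum 0 on $R_x$, such that the variables $g(f)=L(f)Z(f)/\alpha$ satisfy:*

(a) *$\mathbb E g(f)\le1$, $\ \mathbb E g(f)^2\le2$, and $\mathbb E[g(f)g(f')]\le1$ for $f\ne f'$;*

(b) *$\sum_{f\in B}(1-\mathbb E g(f))\le r(B)$ for every $B\subseteq\Omega$.*

**Proof.** For $y$ in the span of $\{a_f:f\in B\}$, let $v_B(y)$ be the integral of $\prod_{f\in B}u_f^{\alpha-1}$ over
$$\Big\{u\in[0,\infty)^B:\sum_{f\in B}u_fa_f=y\Big\},$$
with respect to Lebesgue measure of dimension $|B|-r(B)$. This set is compact, so $v_B$ is finite. By Prékopa's theorem, $v_B$ is log-concave. It is homogeneous of degree $\gamma=\alpha|B|-r(B)\ge0$.

Write $v=v_\Omega$. Since $\Pi$ contains a strictly positive point, $v$ is positive near $b$. So $\ln v$ has a supergradient at $b$, that is, a linear functional $\ell$ with
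$$v(y)\le v(b)\,e^{\ell(y-b)}\quad\text{for all }y.\tag{3}$$
Put $L(f)=\ell(a_f)$. Adding 1 to the coordinate $u_f$ shows that $v(b+a_f)\ge v(b)$, so $L(f)\ge0$. The function $L$ is a constant plus an affine function of each $\psi_x$. Subtracting the minimum from each summand gives the stated form, with $\lambda_0=\min L$.

(a) We have
$$z^\alpha=\alpha\int_0^z(z-t)^{\alpha-1}dt,\qquad z^{\alpha+1}=\alpha(\alpha+1)\int_0^zt(z-t)^{\alpha-1}dt.$$
Insert these in the integrals over $\Pi$, and translate the coordinate concerned by $t$. This gives
$$\mathbb E Z(f)=\alpha\int_0^\infty\frac{v(b-ta_f)}{v(b)}\,dt,\qquad \mathbb E Z(f)^2=\alpha(\alpha+1)\int_0^\infty t\,\frac{v(b-ta_f)}{v(b)}\,dt,$$
$$\mathbb E[Z(f)Z(f')]=\alpha^2\int_0^\infty\!\!\int_0^\infty\frac{v(b-ta_f-t'a_{f'})}{v(b)}\,dt\,dt'.$$
By (3), these are at most $\alpha/L(f)$, $\ \alpha(\alpha+1)/L(f)^2$ and $\alpha^2/(L(f)L(f'))$, respectively. This proves (a), which is trivial where $L$ vanishes.

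(b) Let $\xi=\sum_{f\in B}Z(f)a_f$ and $\bar\xi=\mathbb E\xi$. The sum in (b) equals $|B|-\ell(\bar\xi)/\alpha$, so it suffices to show that $\ell(\bar\xi)\ge\gamma$. This is clear if $\gamma=0$, so assume $\gamma>0$.

Put $h=v_B^{1/\gamma}$ on the convex cone where $v_B>0$. For $y,y'$ in this cone, the point $(y+y')/(h(y)+h(y'))$ is a convex combination of $y/h(y)$ and $y'/h(y')$, at both of which $h=1$. Log-concavity gives $h(y+y')\ge h(y)+h(y')$. Being homogeneous of degree 1, $h$ is also concave.

For $\varepsilon>0$, compute $v(b)$ and $v(b+\varepsilon\bar\xi)$ by integrating first over the coordinates in $B$. Since $\bar\xi$ lies in the span of $\{a_f:f\in B\}$, the outer integrals have the same domain and the same constant Jacobian. The inner integrals are $v_B(y)$ and $v_B(y+\varepsilon\bar\xi)$, where $y=b-\sum_{f\notin B}u_fa_f$. In particular, $v_B(\xi)>0$ almost surely. Discarding the region where $v_B(y)=0$, we obtain
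$$e^{\varepsilon\ell(\bar\xi)}\ge\frac{v(b+\varepsilon\bar\xi)}{v(b)}\ge\mathbb E\,\frac{v_B(\xi+\varepsilon\bar\xi)}{v_B(\xi)}\ge\mathbb E\Big(1+\varepsilon\frac{h(\bar\xi)}{h(\xi)}\Big)^\gamma\ge(1+\varepsilon)^\gamma.$$
The last step uses Jensen's inequality twice: $t\mapsto(1+c/t)^\gamma$ is convex and decreasing for $c>0$, and $\mathbb E h(\xi)\le h(\bar\xi)$. Now take logarithms, divide by $\varepsilon$, and let $\varepsilon\to0$. ∎

Part (b) is what lets us avoid assumptions on the cpt. The comparison with $1/L$ may fail on some response functions, and these may carry most of the mass. But it cannot fail on much of a box with many varying rows, because the rank of such a box is far smaller than its size.

**Lemma 4.2.** *Let $B$ be a fixed box, and let $\nu=\prod_x\nu_x$ be a fixed product distribution on $B$ with $\max\nu_x\le2\min\nu_x$ on each $B_x$. Put $\bar g=\sum_{f\in B}\nu(f)g(f)$. Then*
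$$\mathbb E\big[\bar g\;W(g\nu/\bar g,\ \nu)\big]\le16\,\mathbb E\bar g,$$
*where the expression in brackets is 0 if $\bar g=0$.*

**Proof.** Suppose that the rows with $|B_x|\ge2$ are $1,\dots,m$. If $m\le16$, then $W\le16$ and we are done. So assume $m\ge17$.

Fix values for the first $m-j$ rows. Let $B'$ be the resulting sub-box, $\nu'$ the conditional distribution on it, and $\rho=\max\nu'$. We have $\max\nu_x\le2/(|B_x|+1)$. With (2), this gives
$$\rho\le(2/3)^j,\qquad \rho\,r(B')\le(1+3j)(2/3)^j.$$
Let $g'=\sum_{f\in B'}\nu'(f)g(f)$. The terms $1-\mathbb E g(f)$ are nonnegative, so Lemma 4.1 gives $\mathbb E g'\ge1-\rho\,r(B')$ and $\mathbb E (g')^2\le1+\rho$. Therefore
$$\mathbb E(g'-1)^2\le\rho+2\rho\,r(B')\le(3+6j)(2/3)^j.\tag{4}$$
Taking $j=m$ also gives $\mathbb E\bar g\ge1-52(2/3)^{17}>15/16$.

Now fix $Z$ with $\bar g>0$. Let $g_i$ be the conditional $\nu$-expectation of $g$ given the first $i$ rows. We use the sequential coupling familiar from Marton (1986). Draw $F\sim g\nu/\bar g$ one row at a time. At step $i$, also draw $F'(i)\sim\nu_i$, coupled maximally with $F(i)$ given the past. Then $F'\sim\nu$.

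The first $i-1$ rows of $F$ have density $g_{i-1}/\bar g$ with respect to $\nu$, and the next row has conditional density $g_i/g_{i-1}$. Hence
$$\bar g\,W(g\nu/\bar g,\nu)\le\frac12\sum_{i=1}^m\mathbb E_\nu|g_i-g_{i-1}|.$$
Since $g_{i-1}$ is the conditional mean of $g_i$, we have $\mathbb E_\nu(g_i-g_{i-1})^2\le\mathbb E_\nu(g_i-1)^2$. Average over $Z$, and apply Cauchy–Schwarz and (4) with $j=m-i$. Writing $\omega=\sqrt{2/3}$, we get
$$\mathbb E[\bar g\,W]\le\frac12\sum_{j\ge0}\omega^j\sqrt{3+6j}\le\frac12\Big(\sum_{j\ge0}\omega^j\Big)^{1/2}\Big(\sum_{j\ge0}(3+6j)\omega^j\Big)^{1/2}<15<16\,\mathbb E\bar g.\qquad∎$$

For $s\in(0,\infty]$, call a value $y\in R_x$ *cheap* if $s\lambda_x(y)\le1$, with the convention $\infty\cdot0=0$. Let $K_x(s)$ be the set of cheap values. It is nonempty, and it shrinks as $s$ grows.

**Lemma 4.3.** *There are random $F,G\in\Omega$ and $\beta\in(0,\infty]$, defined jointly with $Z$, such that:*

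(a) *given $Z$, the distribution of $F$ is $Z$;*

(b) *given $Z$ and $\beta$, the function $G$ is uniform on $\prod_xK_x(\beta)$;*

(c) *$\mathbb E\,d(F,G)\le34$ and $\mathbb E H(G)\le36$, where $H(f)=\beta\sum_x\lambda_x(f(x))$.*

**Proof.** Draw $F$ from $Z$. Then draw $\beta$ from the exponential distribution with rate $L(F)\ln2$, taking $\beta=\infty$ if $L(F)=0$. We have
$$\mathbb E H(F)\le\mathbb E[\beta L(F)]\le1/\ln2<2.\tag{5}$$
Given $Z$, the joint density of $(F,\beta)$ at $(f,s)$, for $s<\infty$, is
$$(\alpha\ln2)\,g(f)\,2^{-sL(f)}.\tag{6}$$

*Step 1: removing the noise.* For each finite $s$, partition $R_x$ into $K_x(s)$ and singletons. This partitions $\Omega$ into boxes. On each such box $B$, write
$$(\alpha\ln2)\,2^{-sL(f)}=w_{s,B}\,\nu_{s,B}(f),$$
where $\nu_{s,B}$ is a probability distribution. It is a product distribution, and the weights $2^{-s\lambda_x(y)}$ of cheap values lie in $[1/2,1]$. Neither it nor $w_{s,B}$ depends on $Z$, so Lemma 4.2 applies. Let $\bar g_{s,B}$ be the corresponding average of $g$.

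By (6), given $Z$, the pair consisting of $\beta$ and the box containing $F$ has density $w_{s,B}\,\bar g_{s,B}$. Given this pair as well, $F$ has distribution $g\nu_{s,B}/\bar g_{s,B}$. Couple $F$ with $F'\sim\nu_{s,B}$ as in Lemma 4.2. Then
$$\mathbb E[d(F,F');\,\beta<\infty]\le16\int_0^\infty\sum_Bw_{s,B}\,\mathbb E\bar g_{s,B}\,ds=16\,\mathbb P(\beta<\infty).$$

If $\beta=\infty$, then $F$ lies in the box $B_0=\prod_xK_x(\infty)$, on which $L$ and $g$ vanish. Lemma 4.1(b) gives $|B_0|\le r(B_0)$. By (2), at most one row of $B_0$ has more than one value. In this case let $F'$ be uniform on $B_0$, so that $d(F,F')\le1$.

Altogether, $\mathbb E\,d(F,F')\le16$. Wherever $F'$ differs from $F$, its value is cheap. So $H(F')\le H(F)+d(F,F')$, and (5) gives $\mathbb E H(F')\le18$.

*Step 2: rounding.* If $\beta=\infty$, put $G=F'$. Otherwise condition on $Z$, on $\beta=s$ and on the box $B$. The rows of $F'$ are then independent. We couple each row separately with $G(x)\sim\mathrm{Unif}(K_x(s))$, which ensures (b).

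If $B_x$ is a single value that is not cheap, the row changes, and $s\lambda_x(F'(x))>1$. If $B_x=K_x(s)$, the distribution $\nu_x$ of $F'(x)$ satisfies $\nu_x(y)\ge2^{-s\lambda_x(y)}/|B_x|$. Since $2^t-1\le t$ on $[0,1]$,
$$\frac1{|B_x|}-\nu_x(y)\le\nu_x(y)\big(2^{s\lambda_x(y)}-1\big)\le\nu_x(y)\,s\lambda_x(y).$$
In either case, a maximal coupling changes row $x$ with probability at most the conditional mean of $s\lambda_x(F'(x))$.

Thus $\mathbb E\,d(F',G)\le\mathbb E H(F')\le18$, and so $\mathbb E\,d(F,G)\le34$. All values of $G$ are cheap, so $H(G)\le H(F)+d(F,G)$. This gives $\mathbb E H(G)\le36$. ∎

**Proof of Theorem 3.5.** Let $\Delta=\mathbb E[d(F,G)\mid Z]$, and let $q_x$ be the distribution of $G(x)$ given $Z$. By Lemmas 4.3(b) and 3.4(a), the distribution of $G$ given $Z$ is $\sigma_q$. So $W(Z,\sigma_q)\le\Delta$.

Given $Z$, the value $F(x)$ has distribution $p_x$, so $\sum_x\mathrm{TV}(p_x,q_x)\le\Delta$. Lemma 3.4(b) now gives $W(Z,\sigma_p)\le(1+\Lambda_k)\Delta$. The right side has mean at most $\kappa_k$.

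For the tail bound, note that $Z-\sigma_p$ is log-concave. By Markov's inequality, its $W$-norm is at most $3\kappa_k$ with probability at least $2/3$. Borell's inequality gives $\mathbb P(W(Z,\sigma_p)>3\kappa_kt)\le2^{-t/2}$ for $t\ge1$. This implies the stated bound for $u\ge3\kappa_k$, and the bound is trivial for smaller $u$. ∎

## 5 Computing typical counterfactual probabilities

Let $X$ and $Y$ be binary, with $X$ a parent of $Y$. Suppose that none of the other parents of $Y$ is a descendant of $X$. Call a setting $c$ of these other parents a *stratum*, and put
$$p_{ic}=P(Y=1\mid X=i,c),\qquad\theta_c(z)=z_Y\{f:f(0,c)=0,\ f(1,c)=1\}.$$
The response function of $Y$ is independent of $X$ and the stratum. So the probabilities of necessity, of sufficiency, and of both (Tian and Pearl 2000) are
$$\mathrm{PN}=\sum_c\frac{\Pr_M(c,X=1)}{\Pr_M(X=1,Y=1)}\theta_c,\qquad \mathrm{PS}=\sum_c\frac{\Pr_M(c,X=0)}{\Pr_M(X=0,Y=0)}\theta_c,\qquad \mathrm{PNS}=\sum_c{\Pr}_M(c)\,\theta_c,$$
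provided that the denominators are positive. Each has the form $\sum_cw_c\theta_c$ with $w_c\ge0$.

As the model varies, $\theta_c$ ranges over the interval
$$\big[\max(0,\,p_{1c}-p_{0c}),\ \min(p_{1c},\,1-p_{0c})\big].$$
Let $m_c$ be its midpoint.

**Theorem 5.1.** *Let $Z$ be a random model of $M$.*

(a) *We have $\theta_c(\sigma)=m_c$ for all $c$, and $\mathbb E\sum_c|\theta_c(Z)-m_c|\le68$.*

(b) *For each of PN, PS and PNS, the slice value $\sum_cw_cm_c$ is the midpoint of the range over all models. The value in $Z$ differs from it by more than $\varepsilon$ with probability at most $2\exp\big(-\varepsilon/(612\max_cw_c)\big)$.*

**Proof.** Fix $c$. Put $s_i=2f(i,c)-1$, which has mean $u_i=2p_{ic}-1$. Then
$$\theta_c=\tfrac14\big(1-u_0+u_1-\mathbb E[s_0s_1]\big),$$
and $\mathbb E[s_0s_1]$ ranges over $[\,|u_0+u_1|-1,\ 1-|u_0-u_1|\,]$. In the slice model, $s_i$ is a fair sign if $T<1-|u_i|$, and equals $\operatorname{sgn}u_i$ otherwise. Hence
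$$\mathbb E[s_0s_1]=\operatorname{sgn}(u_0u_1)\min(|u_0|,|u_1|)=\tfrac12\big(|u_0+u_1|-|u_0-u_1|\big),$$
which is the midpoint of that range.

Different strata use disjoint pairs of rows. So $\sum_c|\theta_c(z)-m_c|\le W(z_Y,\sigma_Y)$, and the $\theta_c$ can be chosen freely in their intervals. Both parts now follow from Theorem 3.5. ∎

The sum in (a) is not divided by the number of strata. So the result is not an effect of averaging: in expectation, all but $68/\varepsilon$ strata are *individually* within $\varepsilon$ of their midpoints.

In Example 3.1, the weights for PN are $w_c=2^{-30}/0.15$. With $\varepsilon=0.01$, the bound in (b) is less than $2e^{-2600}<10^{-1000}$, as claimed in the introduction.

To see that the order of the error is sharp, let both rows of the most likely stratum $c$ be fair, and let all other rows be deterministic. For $\alpha=1$, $\theta_c(Z)$ is uniform on $[0,1/2]$. The mean distance of PNS from any fixed number is then at least $\Pr_M(c)/8$. This is $\delta(\varphi)/8$ for the formula $\varphi$ that defines PNS.

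The midpoint rule does not extend to all formulas. Two rows equal to $(0.4,0.4,0.2)$ can agree with any probability in $[0,1]$, but in the slice model they agree with probability $0.4$.

We now allow hidden confounding. Consider a group of variables, arbitrarily confounded with one another, all of which have the covariates among their parents. Within one stratum, their response functions together form a *type*, drawn from a finite set $R$. A causal model of the group is a distribution on functions $f$ from strata to types.

We are given, for each stratum $x$, the probabilities of certain observational or experimental events when the covariates are set to $x$. Let $\psi(y)$ list the indicators of those events for the type $y$. The data then say that
$$\mathbb E\,\psi(f(x))=\mu_x\quad\text{for every }x,$$
where $\mu_x$ lies in the polytope $Q=\operatorname{conv}\psi(R)$. This covers, for instance, a confounded treatment, or noncompliance in a randomized trial.

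Call a set $D\subseteq R$ *closed* if it is the preimage under $\psi$ of a nonempty face of $Q$. For any nonempty $D\subseteq R$, let $\bar\psi(D)$ be the average of $\psi$ over $D$. If $D$ is closed, this point lies in the relative interior of the corresponding face. The simplices spanned by these points along chains of closed sets therefore triangulate $Q$; this is the barycentric, or derived, subdivision (Rourke and Sanderson 1972, Chapter 2). So each $\mu\in Q$ has a unique representation
$$\mu=\sum_Dw_D(\mu)\,\bar\psi(D),$$
where $w(\mu)$ is a probability vector supported on a chain of closed sets. The map $w$ is continuous and piecewise affine, and hence Lipschitz.

Lay the sets of this chain along $[0,1)$ in decreasing order, with lengths $w_D(\mu)$. Let $S_\mu(t)$ be the set at $t$. For data $\boldsymbol\mu=(\mu_x)$, put
$$\sigma_{\boldsymbol\mu}=\int_0^1\mathrm{Unif}\Big(\prod_xS_{\mu_x}(t)\Big)\,dt.$$
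When $\psi(y)$ is the indicator of $y$, this is Definition 3.2.

**Theorem 5.2.** *There is a constant $\kappa_\psi$, depending only on $\psi$, with the following property. For any number of strata and any data $\boldsymbol\mu$, a uniformly random model $Z$ consistent with the data satisfies*
$$\mathbb E\,W(Z,\sigma_{\boldsymbol\mu})\le\kappa_\psi,\qquad\mathbb P\big(W(Z,\sigma_{\boldsymbol\mu})>u\big)\le2e^{-u/(9\kappa_\psi)}.$$

**Proof.** Let $R_x$ be the preimage of the smallest face containing $\mu_x$. Every consistent model is supported on $\prod_xR_x$. Since $\mu_x$ is in the relative interior of that face, Section 4 applies. Take $F$, $G$ and $\beta$ from Lemma 4.3.

For nonempty $D\subseteq R$, let $D^*$ be the smallest closed set containing $D$. The point $\bar\psi(D)$ lies in the relative interior of $\operatorname{conv}\psi(D^*)$. So it is a convex combination of the vectors $\psi(y)$, $y\in D^*$, with positive coefficients. Fix one such combination for each $D$, and let $\eta>0$ be the smallest coefficient that occurs.

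Suppose that $K_x(\beta)$ is not closed. Then $\beta<\infty$, because the zero set of $\lambda_x$ is closed. Moreover, some $y\in K_x(\beta)^*\subseteq R_x$ has $\beta\lambda_x(y)>1$. Since $\lambda_x$ is nonnegative and affine in $\psi$, the average of $\beta\lambda_x$ over $K_x(\beta)$ is at least $\eta$. As $\mathbb E H(G)\le36$, the expected number of such rows is at most $36/\eta$.

Resample these rows of $G$ uniformly from $K_x(\beta)^*$, and call the result $G'$. Then $\Delta=\mathbb E[d(F,G')\mid Z]$ has mean at most $34+36/\eta$.

Given $Z$, the distribution of $G'$ is a mixture of uniform distributions on nested boxes whose sides are closed. By the uniqueness of $w$, it equals $\sigma_{\boldsymbol\mu'}$, where $\mu'_x=\mathbb E[\psi(G'(x))\mid Z]$. Therefore
$$W(Z,\sigma_{\boldsymbol\mu'})\le\Delta,\qquad\sum_x\|\mu_x-\mu_x'\|\le\operatorname{diam}(Q)\,\Delta.$$

Finally, order all the closed sets linearly, with larger sets first. Then $S_\mu$ is the quantile function of $w(\mu)$ in this order. The measure of $\{t:S_\mu(t)\ne S_{\mu'}(t)\}$ is at most the sum of the absolute differences between corresponding partial sums of $w(\mu)$ and $w(\mu')$. It is therefore at most $\Lambda\|\mu-\mu'\|$, where $\Lambda$ depends only on $\psi$. Using the same $t$ in both mixtures gives
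$$W(Z,\sigma_{\boldsymbol\mu})\le\big(1+\Lambda\operatorname{diam}(Q)\big)\Delta.$$
This bounds the mean. The tail bound follows from Borell's inequality, as before. ∎

**Example 5.3.** Let $X$ and $Y$ be binary and confounded. A type is a triple $(X,Y_0,Y_1)$, where $Y_i$ is the response of $Y$ to $X=i$. Observational and experimental data together give, in each stratum, the distribution of $X$ and the distribution of each $Y_i$ given $X$.

The four types with $X=j$ form a square face of $Q$. So every closed set meets them in a box, possibly empty. By Lemma 3.4(a), under $\sigma_{\boldsymbol\mu}$ the distribution of $(Y_0,Y_1)$ given $X=j$ is the slice coupling of its marginals. The data impose no further constraint on these two conditional distributions. Hence the slice value of $\Pr(Y_0=0,Y_1=1)$ in each stratum is the midpoint of its range, which is given by the bounds of Tian and Pearl (2000). By Theorem 5.2, the deviations of a random model from these midpoints, summed over all strata, have bounded mean.

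With observational data alone, $Q$ is a simplex, and $\sigma_{\boldsymbol\mu}$ makes the unobserved response a fair coin. So in almost all models, the probability of $[X\leftarrow1](Y=1)$ in almost every stratum $c$ is close to
$$P(X=1,Y=1\mid c)+\tfrac12P(X=0\mid c).$$
A flat prior thus settles unidentified interventional probabilities as well as counterfactual ones.
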